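\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\overline{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Node2vec random walks that moderately avoid triangles accelerate slow diffusion on vertex-transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The node2vec random walk assigns weight $\alpha$ to backtracking, weight $\beta$ to closing a triangle, and weight $1$ to any other move. Numerical results of Meng and Masuda suggest that reducing $\alpha$ and $\beta$ accelerates diffusion unless they are reduced too much. General theorems of this kind have been available for backtracking. We prove one for triangles. Consider a connected, unweighted, regular network in which all nodes belong to the same number of triangles, such as a vertex-transitive network. Let $c$ be the fraction of two-step walks that are closed by a triangle, and let $\tau_0$ be the relaxation time of the simple random walk. For $\alpha\le1$ and $1/2\le\beta<1$, we show that the relaxation time of the node2vec random walk is at most $(1-\delta c)\tau_0$ whenever $c\tau_0\ge b$, where $\delta,b>0$ depend only on $\beta$. The same statement holds for every $0<\beta<1$ if the network is arc-transitive, is a Cayley graph of an abelian group, or has $c\le(\beta/8)^4$. In general, neither the condition on $c\tau_0$ nor the restriction on $\beta$ can be removed. In particular, we construct networks in this class on which $\beta=1/2$ accelerates diffusion, whereas a very small $\beta$ slows it down by a factor of at least almost $3/2$.
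\end{abstract}

\end{frontmatter}

\section{Introduction}

Many algorithms for sampling, ranking, and embedding the nodes of a network run a random walk, and their cost depends on how quickly the walk approaches equilibrium \cite{aldous,masuda}. One step of memory can reduce this cost. Alon, Benjamini, Lubetzky, and Sodin showed that forbidding backtracking improves the mixing rate on regular networks, except when the simple random walk already mixes very quickly \cite{alon}. Suppression of backtracking also reduces the asymptotic variance of time averages \cite{neal,lee}, and the spectra of related second-order Markov chains were analyzed in Ref.~\cite{diaconis}.

The node2vec random walk can suppress a second type of local move, namely a move to a neighbor of the previously visited node, which closes a triangle \cite{grover}. Meng and Masuda computed its spectral gap on empirical networks and on ring networks \cite{meng}. They observed that diffusion is faster when both types of move are avoided, provided that the avoidance is not excessive. They also proposed studying general vertex-transitive networks, including small-world ones. Experiments with a different walk based on common neighbors point in the same direction \cite{li}. Later mathematical work on node2vec random walks has determined the stationary distribution on household models \cite{schroeder} and on regular networks, and has given criteria for ergodicity and recurrence \cite{avena}. To our knowledge, no general theorem has shown that avoiding triangles accelerates diffusion. The methods used for backtracking do not directly apply. There is no known formula for the spectrum in terms of that of the adjacency matrix. Moreover, the comparison theorem of Andrieu and Livingstone \cite{andrieu} requires a common stationary distribution, whereas avoiding triangles generally changes the stationary distribution on the edges.

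Here we prove both parts of the observation of Meng and Masuda for regular networks in which all nodes belong to the same number of triangles. This class contains all vertex-transitive networks. Let $c$ be the fraction of two-step walks that are closed by a triangle, and assume that the relaxation time of the simple random walk exceeds a constant multiple of $1/c$. We show that reducing the weight of triangle moves by a factor $\beta\in[1/2,1)$ shortens the relaxation time by a fraction at least proportional to $c$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The constants depend only on $\beta$, and not on the size, degree, or geometry of the network. For three subclasses, we obtain the same conclusion for all $0<\beta<1$. We also determine the gain to first order in $1-\beta$ (Theorem~\ref{thm:two}) and construct networks on which excessive avoidance turns the gain into a loss (Theorem~\ref{thm:excess}). The proofs express the relaxation time as a mass multiplied by an electrical resistance. Avoiding triangles reduces the mass at first order in $1-\beta$. It changes the resistance only at second order, because a gradient sums to zero around every triangle.

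\section{Model}

Let $G(V,E)$ be a connected, undirected, and unweighted network with $N$ nodes and without self-loops or multiple edges. Throughout the paper, every node has the same degree $d\ge3$. We write $u\sim v$ if $u$ and $v$ are adjacent. A node2vec random walker that has just moved from $u$ to $v$ chooses a neighbor $w$ of $v$ with probability proportional to
\begin{align}
W(u,v,w)=\begin{cases}\alpha&\text{if }w=u,\\ \beta&\text{if }w\sim u,\\ \gamma&\text{otherwise.}\end{cases}
\end{align}
We normalize $\gamma=1$, assume that $0\le\alpha\le1$ and $\beta>0$, and set
\begin{align}
a=\frac{1-\alpha}{d},\qquad \eps=1-\beta .
\end{align}
The simple random walk is the case $a=\eps=0$. We denote its transition probability matrix on $V$ by $P$. Unless we state otherwise, the constants implicit in $O(\cdot)$ depend only on $\beta$.

Let $t(v,w)$ be the number of common neighbors of adjacent nodes $v$ and $w$, divided by $d$. Note that $0\le t<1$. We define
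\begin{align}
c_v=\frac1d\sum_{w\sim v}t(v,w)=\frac{2\times(\text{number of triangles containing }v)}{d^2},
\end{align}
which is $(d-1)/d$ times the local clustering coefficient \cite{watts}. Let $c_-$ and $c_+$ be the smallest and largest values of $c_v$. We say that $G$ is \emph{homogeneous} if $c_-=c_+$, and we then denote the common value by $c$. The \emph{neighborhood} of $v$ is the subgraph induced by its $d$ neighbors.

The walk is a first-order Markov chain on the set $\overline E$ of the $Nd$ directed edges \cite{meng}. Its transition probability matrix $\T$ acts on functions $g$ on $\overline E$, for which we use the inner product $\ip g{g'}=(Nd)^{-1}\sum_{e\in\overline E}g(e)g'(e)$ and the norm $\|\cdot\|$. We identify a function $f$ on $V$ with the function $(v,w)\mapsto f(v)$, which we call a \emph{node function}. Functions such as $t$ also act as multiplication operators. Define
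\begin{align}
(Rg)(v,w)=g(w,v),\quad (Jg)(v,w)=\frac1d\sum_{u\sim v}g(v,u),\quad (Ag)(v,w)=\frac1d\sum_{u\sim v,\ u\sim w}g(v,u).
\end{align}
We say that $g$ is \emph{symmetric} if $Rg=g$ and that $g$ is a \emph{flow} if $Rg=-g$. The gradient of a node function $h$ is the flow $\nabla h=Rh-h$, which satisfies $J\nabla h=(P-I)h$. The operators $J$ and $A$ are block diagonal, with one $d\times d$ block for each node. The blocks of $A$ and of $L=t-A$ are $1/d$ times the adjacency and Laplacian matrices of the neighborhoods. Therefore, with inequalities understood in the sense of quadratic forms,
\begin{align}
-t\le A\le t,\qquad 0\le L\le I,\qquad LJ=JL=0. \label{eq:forms}
\end{align}

With this notation,
\begin{align}
\T=RK,\qquad K=z^{-1}C,\qquad C=J-aI-\eps A,\qquad z=C1=1-a-\eps t .
\end{align}
Because $z$ is symmetric, both $R$ and $K$ are self-adjoint for the inner product $\ip g{g'}_z=\ip{zg}{g'}$. Hence the stationary probability is proportional to $z$ on the directed edges and to
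\begin{align}
m_v=(Jz)(v)=1-a-\eps c_v
\end{align}
on the nodes. These facts are the directed detailed balance found in Ref.~\cite{avena}. Factorizations of this type also underlie Refs.~\cite{neal,andrieu}.

Let $\Pi g=J(zg)/m$ be the projection onto the node functions that is orthogonal for $\ip\cdot\cdot_z$, and write $g^\perp=g-\Pi g$. Set $\beta_-=\min(1,\beta)$ and $\beta_+=\max(1,\beta)$. All off-diagonal entries in a block of $C$ are at least $\beta_-/d$. Comparison with the Laplacian and the signless Laplacian of the complete graph gives $z-C\ge\beta_-(I-J)$ and $z+C\ge\beta_-(d-2)/d$. We also have $2\beta_-/3\le z\le\beta_+$. Consequently, $K$ fixes the node functions, and
\begin{align}
\|Kg^\perp\|_z\le\kappa\|g^\perp\|_z,\qquad \kappa=1-\frac{\beta_-}{3\beta_+}. \label{eq:kappa}
\end{align}
In particular, $\T g=g$ forces $g$ to be a symmetric node function and hence constant, so the chain is irreducible.

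Let $\lambda_*$ be the largest modulus of an eigenvalue of $\T$ other than $1$. The spectral gap is $1-\lambda_*$, as in Ref.~\cite{meng}, and the \emph{relaxation time} is $\tau=1/(1-\lambda_*)$. For a node function $\phi$ with $\ip\phi1_z=0$, the \emph{asymptotic variance} is
\begin{align}
\sigma^2(\phi)=\lim_{k\to\infty}\frac1k\operatorname{Var}\bigl[\phi(v_1)+\cdots+\phi(v_k)\bigr],
\end{align}
where $v_1,v_2,\ldots$ is the stationary walk. We write $\tau_0$ and $\sigma_0^2$ for these quantities in the case of the simple random walk. In that case, $\T=RJ$ has the same nonzero eigenvalues as $P$.

\section{Results}

\subsection{Asymptotic variance}

We first express the asymptotic variance as a resistance. For a flow $j$, with $\xi=j/z$, and for a symmetric function $s$, we define
\begin{align}
\cR(j)=\Bigl\langle\xi^\perp,\frac{I+K}{I-K}\,\xi^\perp\Bigr\rangle_z,\qquad \cD(s)=\Bigl\langle s,\frac{I-K}{I+K}\,s\Bigr\rangle_z .
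\end{align}
We also define
\begin{align}
\Theta=\max_{\phi}\frac{\|1\|_z^2\,\sigma^2(\phi)}{\|\phi\|_z^2},
\end{align}
where $\phi$ runs over the nonzero node functions with $\ip\phi1_z=0$. The following lemma is a version of the Thomson and Dirichlet principles \cite{doyle}. See Refs.~\cite{gaudilliere,huang} for variational principles for general non-reversible chains, and Refs.~\cite{hermon,avena} for other reductions of second-order walks to electrical networks.

\begin{lemma}\label{lem:thomson}
For every node function $\phi$ with $\ip\phi1_z=0$,
\begin{align}
\|1\|_z^2\,\sigma^2(\phi)=\min\{\cR(j):\ j\text{ is a flow and }Jj=m\phi\}. \label{eq:thomson}
\end{align}
The minimizer is unique and depends linearly on $\phi$. For every symmetric function $s$,
\begin{align}
\Theta\,\cD(s)\ge\min_{x\in\mathbb R}\|\Pi s-x\|_z^2. \label{eq:dirichlet}
\end{align}
\end{lemma}

\begin{proof}
Admissible flows exist because one can solve $(P-I)h=m\phi$. In terms of the flow $\xi=j/z$, the constraint is $\Pi\xi=\phi$. The form $\cR$ is positive definite on the flows with $\Pi\xi=0$, which gives uniqueness and linearity.

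At the minimizer, $\frac{I+K}{I-K}\xi^\perp$ is orthogonal, for $\ip\cdot\cdot_z$, to all flows in the kernel of $\Pi$. It therefore equals $s-\psi$ for a symmetric function $s$ and a node function $\psi$. By applying $I-K$, we obtain $(I-K)s=(I+K)\xi-2\phi$. Thus $g=-(s+\xi)/2$ satisfies $Rg=Kg+\phi$, or equivalently, $(I-\T)g=R\phi$. The standard expression for the asymptotic variance in terms of this Poisson equation gives
\begin{align}
\|1\|_z^2\,\sigma^2(\phi)=2\ip g{R\phi}_z-\|\phi\|_z^2=\ip{\xi-s}\phi_z-\|\phi\|_z^2=-\ip\psi\phi_z .
\end{align}
Because $0=\ip s\xi_z=\cR(j)+\ip\psi\phi_z$, Eq.~\eqref{eq:thomson} follows.

Now let $s$ be any symmetric function. Let $\phi$ be $\Pi s$ minus its stationary mean, and let $j=z\xi$ be the corresponding minimizer. Since $\ip s\xi_z=0$, we have $\|\phi\|_z^2=\ip s{\Pi\xi}_z=-\ip{s^\perp}{\xi^\perp}_z$. The Cauchy--Schwarz inequality yields $\|\phi\|_z^4\le\cD(s)\cR(j)\le\cD(s)\,\Theta\|\phi\|_z^2$, which is Eq.~\eqref{eq:dirichlet}.
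\end{proof}

Let $f$ be a node function with $\ip f1=0$, and let $\theta$ be the gradient with $J\theta=f$. Because $\ip{\nabla h}j=-2\ip h{Jj}$ for every flow $j$, the flow $\theta$ has the smallest norm among the flows with $Jj=f$. Lemma~\ref{lem:thomson} for the simple random walk gives
\begin{align}
\sigma_0^2(f)+\|f\|^2=\|\theta\|^2=2\ip f{(I-P)^{-1}f}\le2\tau_0\|f\|^2. \label{eq:srw}
\end{align}

\subsection{Relaxation time}

The matrix $\T$ is in general not normal and has complex eigenvalues. Nevertheless, its slow modes behave like those of a reversible chain. The first step of the next proof is a standard argument for matrices that are self-adjoint with respect to an indefinite form \cite{gohberg}.

\begin{lemma}\label{lem:spectrum}
The following statements hold.
\begin{itemize}
\item[(i)] Every non-real eigenvalue $\mu$ of $\T$ satisfies $|\mu|\le\sqrt\kappa$. Every negative eigenvalue $\mu$ satisfies $c_-=O(1+\mu)$.
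\item[(ii)] If $c_->0$, then $\Theta/2-O(1)\le\tau\le\max\{\Theta/2+O(1),\,O(1/c_-)\}$.
\item[(iii)] If $\lambda_*>\sqrt\kappa$, then for all $k\ge0$ and all $g$ with $\ip g1_z=0$,
\begin{align}
\|\T^kg\|_z\le\frac{(1-\kappa)\lambda_*}{\lambda_*^2-\kappa}\,\lambda_*^k\,\|g\|_z .
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
The spectrum of $K$ lies in $[-\kappa,1]$. Therefore $(I-K)(K+\kappa)\ge0$, that is,
\begin{align}
\|\T g\|_z^2\le\kappa\|g\|_z^2+(1-\kappa)\ip g{Kg}_z. \label{eq:cone}
\end{align}

(i) An eigenvector satisfies $Kg=\mu Rg$. The Hermitian products $\ip g{Kg}_z$ and $\ip g{Rg}_z$ are real. If $\mu$ is not real, both must vanish, and Eq.~\eqref{eq:cone} gives $|\mu|^2\le\kappa$.

If $\mu<0$, we take $g$ real with $\|g\|_z=1$. Equation~\eqref{eq:kappa} gives $\mu^2\le1-(1-\kappa^2)\|g^\perp\|_z^2$, so $\|g^\perp\|^2=O(1+\mu)$. Furthermore,
\begin{align}
2(1+\mu)=\frac1{Nd^2}\sum_{u\sim v\sim w}W(u,v,w)\,[g(u,v)+g(v,w)]^2\ge\beta\ip g{tg}.
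\end{align}
Here we kept only the triangles and applied $(g_1+g_2)^2+(g_2+g_3)^2+(g_3+g_1)^2\ge g_1^2+g_2^2+g_3^2$ to each cyclically oriented triangle. It follows that
\[
\sqrt{c_-}\,\|g\|\le\|\sqrt t\,\Pi g\|+\|g^\perp\|\le\|\sqrt t\,g\|+2\|g^\perp\|=O(\sqrt{1+\mu}).
\]

(ii) Let $\sqrt\kappa\le\mu<1$ and $U_\mu=(\mu+K)(\mu-K)^{-1}$. Write $g=s+\xi$, where $s$ is symmetric and $\xi$ is a flow. The equation $Kg=\mu Rg$ is equivalent to $s=U_\mu\xi$. Hence $\mu$ is an eigenvalue if and only if the quadratic form
\begin{align}
Q_\mu(\xi)=\ip\xi{U_\mu\xi}_z=\ip{\xi^\perp}{U_\mu\xi^\perp}_z-\frac{1+\mu}{1-\mu}\|\Pi\xi\|_z^2
\end{align}
is degenerate on the space of flows. For $|x|\le\kappa$, the ratio of $\frac{\mu+x}{\mu-x}$ to $\frac{1+x}{1-x}$ lies between $1/r$ and $r$, where $r=1+b_0(1-\mu)$ and $b_0$ depends only on $\kappa$. The first term of $Q_\mu(\xi)$ therefore lies between $\cR(z\xi)/r$ and $r\,\cR(z\xi)$.

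Suppose that $\frac{1+\mu}{1-\mu}>r\Theta$. Then $Q_\mu$ is negative definite on the $(N-1)$-dimensional space of the $\xi$ for which $z\xi$ is a minimizer in Lemma~\ref{lem:thomson}. It is positive definite on the complementary space of the flows with $\Pi\xi=0$. Thus $Q_\mu$ is nondegenerate and has exactly $N-1$ negative eigenvalues. Every eigenvalue $\mu\in[\sqrt\kappa,1)$ of $\T$ consequently satisfies $\Theta\ge\frac{1+\mu}{r(1-\mu)}\ge\frac2{1-\mu}-1-2b_0$. Together with (i), this proves the upper bound.

For the lower bound, we may assume that $\Theta$ is large enough for the solution $\mu$ of $2/(1-\mu)=\Theta-2b_0$ to lie in $[\sqrt\kappa,1)$. Then $r\frac{1+\mu}{1-\mu}<\Theta$. Let $\phi$ attain the maximum that defines $\Theta$. The form $Q_\mu$ is positive definite on the flows with $\Pi\xi\in\mathbb R\phi$, so it has at most $N-2$ negative eigenvalues. For $\mu'$ close to $1$, the form $Q_{\mu'}$ has $N-1$ negative eigenvalues. By continuity, $\T$ has an eigenvalue in $[\mu,1)$, which gives $\tau\ge\Theta/2-b_0$.

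(iii) Fix $\mu>\lambda_*$, and let $\Lambda$ be the supremum of $\|\T^kg\|_z/\mu^k$ over $k\ge0$ and over $g$ with $\|g\|_z=1$ and $\ip g1_z=0$. This supremum is finite. We apply Eq.~\eqref{eq:cone} to $\T^kg$ and use $\ip{\T^kg}{K\T^kg}_z=\ip{Rg}{\T^{2k+1}g}_z$. It follows that either $\Lambda=1$ or $\mu^2\Lambda^2\le\kappa\Lambda^2+(1-\kappa)\mu\Lambda$. We let $\mu$ decrease to $\lambda_*$ and note that the prefactor in (iii) is at least $1$.
\end{proof}

The prefactor in (iii) tends to $1$ as $\tau\to\infty$. Our bounds on $\tau$ therefore control convergence at all times, and not only its asymptotic rate.

\subsection{Gradients on triangles}

In this section and the next, $\theta=\nabla h$ is a gradient, and we write
\begin{align}
f=J\theta,\qquad \theta_0=\theta-f,\qquad y=A\theta_0=A\theta-tf,\qquad \cE=\sqrt{c_+}\,\|\theta\|\|f\|+\|f\|^2 .
\end{align}
The quantity $\cE$ is an error term. It is small relative to $c_+\|\theta\|^2$ when $h$ is a sufficiently slow mode. We will sum estimates over neighborhoods, in the spirit of Garland's method \cite{garland}, but we do not assume that the neighborhoods are expanders.

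\begin{lemma}\label{lem:triangle}
We have
\begin{gather}
L\theta=-RA\theta,\qquad \ip\theta{L\theta}=\ip\theta{A\theta}=\tfrac12\ip\theta{t\theta}, \label{eq:key}\\
y^2\le t(1-t)\,J(\theta_0^2)\ \text{ pointwise},\qquad \Gamma:=\ip y{(1-t)^{-1}y}\le c_+\|\theta\|^2. \label{eq:y}
\end{gather}
Moreover, $\|A\|\le\sqrt{c_+}$, $\|tf\|\le\sqrt{c_+}\|f\|$, and $\|t\theta\|\le2\sqrt{c_+}\|\theta\|$.
\end{lemma}

\begin{proof}
Both $(L\theta)(v,w)$ and $-(A\theta)(w,v)$ are equal to $d^{-1}\sum_u[h(w)-h(u)]$, where $u$ runs over the common neighbors of $v$ and $w$. Taking the inner product with the flow $\theta$ and using $L+A=t$ proves Eq.~\eqref{eq:key}.

Because $J\theta_0=0$, we have
\[
y(v,w)=\frac1d\sum_{u\sim v}\bigl[\mathbf 1_{u\sim w}-t(v,w)\bigr]\theta_0(v,u).
\]
The Cauchy--Schwarz inequality gives the first part of Eq.~\eqref{eq:y}, and averaging gives the second. Finally, the block of $A$ at $v$ has squared Frobenius norm $c_v$, and we have $tf=Af$ and $t\theta=(I-R)A\theta$.
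\end{proof}

We next replace $\cR$ by a simpler form. Let $B=I-\eps L$, so that $\beta_-\le B\le\beta_+$, and define
\begin{align}
\cF(j)=2\ip j{B^{-1}j}-\ip j{(1-\eps t)^{-1}j}.
\end{align}

\begin{lemma}\label{lem:energy}
Assume that $\beta\le1$ or $\alpha=1$. If $j$ is a flow with $Jj=f$ and $\|j\|\le2\|\theta\|$, then
\begin{align}
\cR(j)\le\cF(j)-\frac a{1-a}\|\theta\|^2+O(\cE). \label{eq:RF}
\end{align}
Furthermore,
\begin{align}
\cF(\theta)=\|\theta\|^2+\eps^2\Bigl[2\ip{Ry}{B^{-1}Ry}-\ip{t\theta}{(1-\eps t)^{-1}t\theta}\Bigr]+O(\cE). \label{eq:second}
\end{align}
In particular, if $\beta\ge1/2$, then
\begin{align}
\cF(\theta)\le(1+2\eps^2c_+)\|\theta\|^2+O(\cE). \label{eq:half}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi=j/z$ and $j_1=zf/m$. Then $z\xi^\perp=j-j_1$ belongs to the kernel of $J$. Because $z-C=B-J$ and $B$ commutes with $J$, the function $g=B^{-1}(j-j_1)$ solves $(I-K)g=\xi^\perp$. Therefore,
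\[
\cR(j)=\ip{j-j_1}{M(j-j_1)},\qquad M=2B^{-1}-z^{-1}.
\]
The function $j_1-f=\eps(c_v-t)f/m$ has norm $O(\sqrt{c_+}\|f\|)$, and $Mj_1=2f-f/m+2B^{-1}(j_1-f)$. Since $2f-f/m$ is a node function, its inner product with $j$ equals its inner product with $f$. Hence $\ip j{Mj_1}=O(\cE)$ and $\cR(j)=\ip j{Mj}+O(\cE)$. Equation~\eqref{eq:RF} follows from $\|j\|\ge\|\theta\|$ and
\[
\frac1z-\frac1{1-\eps t}=\frac a{z(1-\eps t)}\ge\frac a{1-a}.
\]

To obtain Eq.~\eqref{eq:second}, we substitute the identities
\[
B^{-1}=I+\eps L+\eps^2LB^{-1}L,\qquad \frac1{1-\eps t}=1+\eps t+\frac{\eps^2t^2}{1-\eps t}
\]
into $\cF(\theta)$. The terms that are linear in $\eps$ cancel by Eq.~\eqref{eq:key}. We then use $L\theta=-Ry-R(tf)$, together with $\|y\|\le\sqrt{c_+}\|\theta\|$ and $\|tf\|\le\|f\|$.

If $\eps\le1/2$, then $0\le L\le2t$ implies $B\ge1-t>0$, and hence $B^{-1}\le(1-t)^{-1}$. Because $t$ is symmetric, $\ip{Ry}{B^{-1}Ry}\le\Gamma\le c_+\|\theta\|^2$. This proves Eq.~\eqref{eq:half}.
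\end{proof}

\subsection{Acceleration on homogeneous networks}

Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $G$ be homogeneous, and let $0\le\alpha\le1$ and $0<\beta\le1$. Assume one of the following conditions, and define $F$ accordingly.
\begin{itemize}
\item[(a)] $\beta\ge1/2$. Set $F=1+2\eps^2c$.
\item[(b)] $c\le(\beta/8)^4$. Set $F=1+(1-\beta^2)\eps c$.
\item[(c)] All neighborhoods are isomorphic to the same regular graph. Set $F=(1-\beta\eps c)/(1-\eps c)$.
\item[(d)] $G$ is a Cayley graph of an abelian group. Set $F=1$.
\end{itemize}
Let
\begin{align}
\rho=(1-a-\eps c)\Bigl(F-\frac a{1-a}\Bigr).
\end{align}
There is a constant $b$, depending only on $\beta$, such that every node function $\phi$ with mean zero satisfies
\begin{align}
\sigma^2(\phi)\le\rho\,\sigma_0^2(\phi)+b\bigl(\sqrt c\,\sigma_0(\phi)\|\phi\|+\|\phi\|^2\bigr), \label{eq:mainvar}
\end{align}
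and such that, if $c\tau_0\ge b$, then
\begin{align}
\tau\le\rho\,\tau_0+b\sqrt{c\tau_0}. \label{eq:maintau}
\end{align}
\end{theorem}

\begin{proof}
Let $\theta=\nabla h$ be the gradient with $f=J\theta=\phi$. We will find a flow $j$ such that
\begin{align}
Jj=f,\qquad\|j\|\le2\|\theta\|,\qquad\cF(j)\le F\|\theta\|^2+O(\cE). \label{eq:goal}
\end{align}
We first show that this suffices. The function $m=1-a-\eps c$ is constant and equal to $\|1\|_z^2$. Using the flow $mj$ in Lemma~\ref{lem:thomson} and then Eq.~\eqref{eq:RF}, we obtain $\sigma^2(\phi)\le m\cR(j)\le\rho\|\theta\|^2+O(\cE)$. Equation~\eqref{eq:srw} now gives Eq.~\eqref{eq:mainvar} and $\Theta\le2\rho\tau_0+O(\sqrt{c\tau_0}+1)$. Because $F\ge1$ and $a\le1/3$, we have $\rho\ge\beta/3$. The term $O(1/c)$ in Lemma~\ref{lem:spectrum}(ii) is therefore at most $\rho\tau_0$ when $c\tau_0$ is large, and Eq.~\eqref{eq:maintau} follows.

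It remains to prove Eq.~\eqref{eq:goal}. We take $j=\theta$ in cases (a), (b), and (c). Case (a) is Eq.~\eqref{eq:half}.

\medskip
\emph{Case (b).} We may assume that $c>0$, because $\cF(\theta)=\|\theta\|^2$ otherwise. Since $1-\eps t\ge\beta$ and $\|A\|\le\sqrt c$, we have $B=1-\eps t+\eps A\ge(1-\sqrt c/\beta)(1-t)$. Thus the bracket in Eq.~\eqref{eq:second} is at most
\begin{align}
2\Gamma-\|t\theta\|^2+\frac{4c^{3/2}}\beta\|\theta\|^2. \label{eq:bracket}
\end{align}
We now sharpen the bound on $\Gamma$. Fix $v$, and let $S$ be the set of its neighbors $w$ with $t(v,w)>c^{1/4}$. Then $|S|/d\le c^{3/4}$. Equation~\eqref{eq:y} and the Cauchy--Schwarz bound $y^2\le t\,A(\theta_0^2)$ show that, on the edge $(v,w)$,
\[
\frac{y^2}{1-t}=y^2+\frac{ty^2}{1-t}\le\begin{cases}t\,J(\theta_0^2)&\text{if }w\in S,\\ t\,A(\theta_0^2)+c^{1/4}\,t\,J(\theta_0^2)&\text{if }w\notin S.\end{cases}
\]
For $u\sim v$, let $S_u$ be the union of $S$ and the set of common neighbors of $u$ and $v$. Averaging over $w$ gives
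\[
J\Bigl(\frac{y^2}{1-t}\Bigr)(v)\le c^{5/4}J(\theta_0^2)(v)+\frac1d\sum_{u\sim v}\theta_0(v,u)^2\cdot\frac1d\sum_{w\in S_u}t(v,w).
\]
In any graph, the sum of the degrees over a set of nodes is at most the total number of edges plus the number of edges inside the set. For the neighborhood of $v$, this yields
\[
\frac2d\sum_{w\in S_u}t(v,w)\le c+\frac{|S_u|^2}{d^2}\le c+\bigl[t(v,u)+c^{3/4}\bigr]^2 .
\]
Therefore $2\Gamma\le(c+2c^{5/4})\|\theta\|^2+\|(t+c^{3/4})\theta_0\|^2$. Replacing $\theta_0$ by $\theta$ in the last term changes it by $O(\cE)$. Because $\|t\theta\|\le2\sqrt c\|\theta\|$, we have $\|(t+c^{3/4})\theta\|^2\le\|t\theta\|^2+5c^{5/4}\|\theta\|^2$. Hence the expression in Eq.~\eqref{eq:bracket} is at most
\[
c\Bigl(1+7c^{1/4}+\frac{4\sqrt c}\beta\Bigr)\|\theta\|^2+O(\cE)\le(1+\beta)c\|\theta\|^2+O(\cE).
\]
Since $\eps^2(1+\beta)=(1-\beta^2)\eps$, Eq.~\eqref{eq:goal} follows.

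\medskip
\emph{Case (c).} Here $t=c$ is constant, and $A$ commutes with $J$. Let $\zeta=1-\eps c$, and let $K_1$ be the restriction of $-\eps A/\zeta$ to the kernel of $J$. On this kernel, $B=\zeta(I-K_1)$. Therefore,
\begin{align}
\zeta\,\cF(\theta)=\|\theta_0\|^2+2\Bigl\langle\theta_0,\frac{K_1}{I-K_1}\theta_0\Bigr\rangle+O(\|f\|^2). \label{eq:casec}
\end{align}
Let $[-q,p]$ be the smallest interval that contains $0$ and the spectrum of $K_1$. From $\beta\le B\le I$, we obtain $\beta\le(1-p)(1+q)\le1/\zeta$. All blocks of $A$ have the same spectrum. The squares of the eigenvalues of a block sum to $c$, and the constant vector has eigenvalue $c$. It follows that
\[
pq\le\frac{p^2+q^2}2\le\frac{\eps^2c(1-c)}{2\zeta^2}.
\]
Equation~\eqref{eq:key} gives $\ip{\theta_0}{A\theta_0}=\frac c2\|\theta_0\|^2-\frac c2\|f\|^2$. Using $\zeta-\eps(1-c)=\beta$, we obtain
\[
\ip{\theta_0}{(K_1+pq)\theta_0}\le-\frac{\beta\eps c}{2\zeta^2}\|\theta_0\|^2+O(\|f\|^2).
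\]
For $x\in[-q,p]$, the inequality $(p-x)(x+q)\ge0$ can be rewritten as
\[
\frac x{1-x}\le\frac{x+pq}{(1-p)(1+q)}.
\]
Applying it to $K_1$ in Eq.~\eqref{eq:casec} gives $\zeta\cF(\theta)\le(1-\beta\eps c/\zeta)\|\theta_0\|^2+O(\|f\|^2)$. This implies Eq.~\eqref{eq:goal} because $\zeta\le1$.

\medskip
\emph{Case (d).} Let $S=-S$ be the generating set. For a node function $g$, set $e_g=L\nabla g-t\nabla g/2$. This function is symmetric by Eq.~\eqref{eq:key}. If $\chi$ is a character and $r\in S$, the substitution $r'\mapsto r-r'$ shows that
\[
e_\chi(v,v+r)=\frac{\chi(v)}{2d}\sum_{r'\in S:\ r-r'\in S}[\chi(r')-1][\chi(r-r')-1].
\]
Its modulus is at most $(2d)^{-1}\sum_{r'\in S}|\chi(r')-1|^2=|(J\nabla\chi)(v)|$. By the orthogonality of characters, $\|e_g\|\le\|J\nabla g\|$ for every $g$.

Let $\omega=1-\eps t/2\in[1/2,1]$. Its value $\omega_r$ on $(v,v+r)$ does not depend on $v$, and $\omega_{-r}=\omega_r$. For each nontrivial character, we therefore have $J(\omega\nabla\chi)=\Omega_\chi J\nabla\chi$, where
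\[
\Omega_\chi=\frac{\sum_{r\in S}\omega_r|\chi(r)-1|^2}{\sum_{r\in S}|\chi(r)-1|^2}\in[1/2,1].
\]
Define $g$ by dividing each nontrivial Fourier coefficient of $h$ by $\Omega_\chi$, and let $j=\omega\nabla g$. Then $Jj=f$, $\|j\|\le2\|\theta\|$, and $\|e_g\|\le2\|f\|$. We have $j=B\nabla g+\eps e_g$ and $\ip{\nabla g}{e_g}=0$, so $\ip j{B^{-1}j}=\ip{\nabla g}{\omega\nabla g}+O(\|f\|^2)$. Since $\omega^2\ge1-\eps t$,
\[
\cF(j)\le\ip{\nabla g}{(2\omega-1)\nabla g}+O(\|f\|^2).
\]
The contribution of $\chi$ to the first term is $(2\Omega_\chi-1)/\Omega_\chi^2\le1$ times its contribution to $\|\theta\|^2$. This proves Eq.~\eqref{eq:goal} with $F=1$.
\end{proof}

\begin{corollary}\label{cor:main}
For every $0<\beta<1$, there are constants $\delta,b>0$ with the following property. If $G$ is homogeneous, $0\le\alpha\le1$, one of conditions (a)--(d) holds, and $c\tau_0\ge b$, then
\begin{align}
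\tau\le(1-\delta c)\,\tau_0 .
\end{align}
\end{corollary}

\begin{proof}
We have $\rho\le(1-\eps c)F$. In cases (a), (b), (c), and (d), the quantity $1-\rho$ is therefore at least
\[
(2\beta-1)\eps c+2\eps^3c^2,\qquad\beta^2\eps c,\qquad\beta\eps c,\qquad\text{and}\qquad\eps c,
\]
respectively. If $\beta=1/2$ and $c\le16^{-4}$, we use (b) in place of (a). In every case, $1-\rho\ge2\delta c$ for some $\delta>0$ that depends only on $\beta$. The error term in Eq.~\eqref{eq:maintau} is at most $\delta c\tau_0$ once $c\tau_0$ is large enough.
\end{proof}

Case (a) applies to every vertex-transitive network, and case (c) applies to every arc-transitive network, i.e., one whose automorphisms act transitively on $\overline E$. Case (d) includes the extended ring of Ref.~\cite{meng} and its unweighted two-layer version. The corollary allows $\alpha=1$, so the gain does not come from suppressing backtracking. For $\alpha=0$ and $\beta=1$, Theorem~\ref{thm:main} gives $\rho=(d-2)/d$, which is the exact limiting ratio for non-backtracking random walks \cite{alon}.

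The condition $c\tau_0\ge b$ is compatible with the small-world property. For example, take the Cartesian product of a fixed, sufficiently long extended ring with a family of Cayley expanders of fixed degree. These networks are vertex-transitive, have diameter of order $\log N$, have $c$ bounded away from $0$, and satisfy the condition.

\subsection{Two-sided bounds on regular networks}

The next theorem does not assume homogeneity. We set $\alpha=1$ to isolate the effect of triangles.

\begin{theorem}\label{thm:two}
Let $\alpha=1$ and $\beta\ge1/2$. Let $m_-$ and $m_+$ be the smallest and largest values of $1-\eps c_v$. There is a constant $b$, depending only on $\beta$, such that every regular network with $c_-\tau_0\ge b$ satisfies
\begin{align}
\frac{m_-}{1+2\eps^2c_+}-b\sqrt{\frac{c_+}{\tau_0}}\ \le\ \frac\tau{\tau_0}\ \le\ m_+(1+2\eps^2c_+)+b\sqrt{\frac{c_+}{\tau_0}} .
\end{align}
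\end{theorem}

\begin{proof}
Let $F=1+2\eps^2c_+$ and $\eta=\sqrt{c_+/\tau_0}$. We may assume that $b\ge1$, so that $1/\tau_0\le\eta$.

For the upper bound, we use the gradient with $f=m\phi$ in Eq.~\eqref{eq:thomson}. Equations~\eqref{eq:srw}, \eqref{eq:RF}, and \eqref{eq:half}, together with $\|f\|^2\le m_+\|\phi\|_z^2$, give $\Theta\le2\tau_0[m_+F+O(\eta)]$. We conclude by Lemma~\ref{lem:spectrum}(ii), as in the proof of Theorem~\ref{thm:main}.

For the lower bound, Lemma~\ref{lem:spectrum}(i) applied to the simple random walk shows that $1-1/\tau_0$ is an eigenvalue of $P$ if $b$ is large. Let $h$ be a corresponding eigenvector with $\|h\|=1$. Then $\|\theta\|^2=2/\tau_0$, $\|f\|=1/\tau_0$, and $\cE=O(\eta/\tau_0)$. The function $s=h+\theta/2$ is symmetric. The identity $\frac{1-x}{1+x}=1-2x+\frac{2x^2}{1+x}$ yields
\[
4\cD(s)=\ip\theta{(z-2C)\theta}+2\ip{C\theta}{(z+C)^{-1}C\theta}.
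\]
By Eq.~\eqref{eq:key}, the first term equals $\|\theta\|^2-2\|f\|^2$. For the second term, we have $C\theta=zf-\eps y$. Moreover, Eq.~\eqref{eq:forms} gives $z+C=I+J-\eps(t+A)\ge1-t$. Using Eq.~\eqref{eq:y}, we obtain $4\cD(s)\le F\|\theta\|^2+O(\cE)$.

Finally, $\Pi\theta=[f-\eps J(t\theta)]/m$ has norm $O(\eta)$ by Lemma~\ref{lem:triangle}. Since $\ip h1=0$, the right-hand side of Eq.~\eqref{eq:dirichlet} is at least $m_--O(\eta)$. Hence $\Theta\ge2\tau_0[m_-/F-O(\eta)]$, and Lemma~\ref{lem:spectrum}(ii) completes the proof.
\end{proof}

Consider homogeneous networks with fixed $c>0$ and $\tau_0\to\infty$, and let $\alpha=1$ and $\beta\ge1/2$. Every limit point of $\tau/\tau_0$ then lies within a factor $1+2(1-\beta)^2c$ of
\begin{align}
1-(1-\beta)c .
\end{align}
Thus the first-order effect of $\beta$ depends on the network only through $c$. The lower bound also shows that favoring triangles, with $1<\beta<3/2$, slows diffusion on these networks. For a general regular network, the leading term of the upper bound is smaller than $1$ whenever $0<1-\beta\le c_-/(2c_+)$.

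\subsection{Networks on which avoidance slows diffusion}

We show that neither type of restriction in Corollary~\ref{cor:main} can be removed. We begin with the condition on $c\tau_0$. For even $n$, add a perfect matching inside each side of the complete bipartite graph $K_{n,n}$. The result is a Cayley graph of $\mathbb Z_{2n}$ with $c=3n/(n+1)^2$ and $\tau_0=(n+1)/2$, so $c\tau_0\to3/2$ as $n\to\infty$. The walker uses a matching edge with probability $p=\beta/(n-2+\alpha+2\beta)$ after a bipartite edge, and with probability $q=\alpha/(\alpha+n\beta)$ after a matching edge. Consider the functions of $(v,w)$ that depend only on the type of the edge, multiplied by $\pm1$ according to the side of $v$. On these functions, $\T$ acts as
\begin{align}
\begin{pmatrix}-(1-p)&-p\\1-q&q\end{pmatrix},
\end{align}
which has an eigenvalue $-1+2\beta/n+O(n^{-2})$. Therefore $\liminf_{n\to\infty}\tau/\tau_0\ge1/\beta>1$ for every $0<\beta<1$. The threshold $\tau_0\ge b/c$ thus has the correct order in $c$.

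Excessive avoidance can slow diffusion even when $c\tau_0\to\infty$.

\begin{theorem}\label{thm:excess}
For every $\eta>0$, there exist $\beta_0>0$ and a sequence of homogeneous networks with fixed $d$, fixed $c>0$, and $\tau_0\to\infty$ such that, for all $0\le\alpha\le1$,
\begin{align}
\limsup\frac\tau{\tau_0}<1\ \text{ if }\ \frac12\le\beta<1,\qquad \liminf\frac\tau{\tau_0}\ge\frac32-\eta\ \text{ if }\ 0<\beta\le\beta_0 .
\end{align}
\end{theorem}

\begin{proof}
Let $n\equiv363\pmod{440}$, so that $11$ divides $n$ and $40$ divides $n-3$. We arrange $\ell\ge3$ communities in a ring. Community $i$ consists of three sets $X_i$, $Y_i$, and $Z_i$, of sizes $n$, $n$, and $n-3$. Any two nodes in different sets of the same community are adjacent. Each of $X_i$ and $Y_i$ induces a disjoint union of copies of $K_{11}$. The set $Z_i$ induces a disjoint union of copies of the Cartesian product of $K_4$ and $K_{5,5}$, which has $40$ nodes, degree $8$, and three triangles at each node. Finally, we join $Y_i$ to $X_{i+1}$ by a perfect matching, whose edges we call bridges.

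Every node has degree $d=2n+8$, and no bridge belongs to a triangle. The number of triangles at a node of $X_i\cup Y_i$ is
\[
n(n-3)+10(2n-3)+5n+4(n-3)+45=n^2+26n+3 .
\]
At a node of $Z_i$, it is $n^2+16n+10n+3$, which is the same. The network is therefore homogeneous. Its value of $c$ does not depend on $\ell$ and tends to $1/2$ as $n\to\infty$.

For fixed $n$, we have $\tau_0\to\infty$ as $\ell\to\infty$, because removing $2n$ bridges separates two nearly equal halves of the ring. The first assertion follows from Corollary~\ref{cor:main}. Let $\nu=2-2\cos(2\pi/\ell)$. We show in the Appendix that there is $\beta_0=\beta_0(n)>0$ such that, for $0\le\alpha\le1$ and $0<\beta\le\beta_0$,
\begin{align}
\limsup_{\ell\to\infty}\nu\tau_0\le(6+o(1))n,\qquad\liminf_{\ell\to\infty}\nu\Theta\ge(18-o(1))n. \label{eq:ring}
\end{align}
Here $o(1)$ depends only on $n$ and tends to $0$ as $n\to\infty$. By Lemma~\ref{lem:spectrum}(ii), it suffices to fix a large $n$.
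\end{proof}

The mechanism can be described informally as follows. For very small $\beta$, a walker that enters $X_i$ alternates either between $X_i$ and $Y_i$ or between $X_i$ and $Z_i$, because changing from one pattern to the other closes a triangle. In the second pattern, it can leave only on the side from which it came. Avoidance halves the time spent in a community, but it also lowers the probability of crossing the community from about $1/2$ to about $1/4$, and the latter effect is stronger.

\section{Discussion}

We have proved that moderate avoidance of triangles shortens the relaxation time on every homogeneous network with sufficiently large $c\tau_0$, and that excessive avoidance can lengthen it. Within this class, these results confirm the picture that Meng and Masuda obtained numerically \cite{meng}. Because the stationary probability on the nodes of a homogeneous network is uniform for all $\alpha$ and $\beta$, Eq.~\eqref{eq:mainvar} compares two estimators of the same average. It shows that the gain carries over to the sampling of any sufficiently slowly varying observable.

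We have not determined the full range of $\beta$. For homogeneous networks, the infimum of the values $\beta_*$ such that the conclusion of Corollary~\ref{cor:main} holds for all $\beta\in(\beta_*,1)$ lies in $(0,1/2]$. The networks in Theorem~\ref{thm:excess} are not vertex-transitive. We conjecture that the conclusion holds for all $0<\beta<1$ on all vertex-transitive networks, but for $\beta<1/2$ we have proved it only under conditions (b), (c), or (d). We have not optimized the constants $b$ and $\delta$.

Our arguments use regularity to ensure that $z$ takes the same value on the two orientations of an edge. This symmetry generally fails when the degrees differ, so the theorems do not cover the empirical networks of Ref.~\cite{meng}. It would be useful to find structural conditions under which acceleration persists on such networks. It also remains open whether a comparable theorem holds for the coalescence time, which can depend on fast modes as well as slow ones.

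\section*{Appendix: Estimates for the ring of communities}

We prove Eq.~\eqref{eq:ring}. In this appendix, the constants in $O(\cdot)$ are absolute.

We first consider the simple random walk. Let $h$ be a node function with sum zero, and let $\bar h_i$ be its mean on community $i$. Let $D$ be the sum of $[h(u)-h(v)]^2$ over the undirected edges, and let $H$ be the sum over all nodes of the squared deviation of $h$ from its community mean. Each community contains a spanning complete tripartite graph, whose smallest nonzero Laplacian eigenvalue is $2n-3\ge n$. Hence $H\le D/n$. Each node is incident to at most one bridge, so the triangle inequality and the Poincar\'e inequality on the cycle give
\[
n\nu\sum_i\bar h_i^2\le n\sum_i(\bar h_{i+1}-\bar h_i)^2\le\bigl(\sqrt D+\sqrt{2H}\bigr)^2\le\bigl(1+\sqrt{2/n}\bigr)^2D .
\]
Because $\sum_vh(v)^2\le3n\sum_i\bar h_i^2+H$, the second largest eigenvalue $\lambda$ of $P$ satisfies
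\[
\frac1{1-\lambda}=\max_h\frac{d\sum_vh(v)^2}D\le d\left[\frac{3(1+\sqrt{2/n})^2}\nu+\frac1n\right].
\]
By Lemma~\ref{lem:spectrum}(i), the negative eigenvalues stay away from $-1$ as $\ell\to\infty$. This proves the first part of Eq.~\eqref{eq:ring}.

For the second part, we use Eq.~\eqref{eq:dirichlet}. Let $x_i=\cos(2\pi i/\ell)$ and $\Delta_i=x_i-x_{i-1}$, so that $\sum_i\Delta_i^2=\nu\sum_ix_i^2$. Define a symmetric function by
\[
s=\begin{cases}
x_{i-1}&\text{on edges inside }X_i,\\
x_i&\text{on edges inside }Y_i\text{ and on bridges between }Y_i\text{ and }X_{i+1},\\
x_{i-1}+\Delta_i/2&\text{on edges between }X_i\text{ and }Y_i\text{ and on edges inside }Z_i,\\
x_{i-1}-\Delta_i/6&\text{on edges between }X_i\text{ and }Z_i,\\
x_i+\Delta_i/6&\text{on edges between }Y_i\text{ and }Z_i.
\end{cases}
\]
Let $s_v\in\mathbb R^d$ be the restriction of $s$ to the edges leaving $v$, and let $M_\pm$ be the block of $d(z\pm C)$ at $v$. Then
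\[
\cD(s)=\frac1{Nd^2}\sum_vD_v,\qquad D_v=\frac12s_v^\top M_-s_v+\frac12(M_-s_v)^\top M_+^{-1}(M_-s_v).
\]
For $v$ in community $i$, the value $D_v$ is $\Delta_i^2$ times a quantity that does not depend on $i$ or $\ell$. At $\beta=0$, the matrix $M_-$ is the Laplacian of the complement of the neighborhood of $v$, and $M_+$ is its signless Laplacian plus $2\alpha I$. Every component of this complement contains a triangle, so $M_+$ is positive definite. Hence $D_v$ is continuous at $\beta=0$, uniformly in $\alpha\in[0,1]$. We evaluate it there.

If $v\in Z_i$, then $s_v$ is constant on each component of the complement, and $D_v=0$. If $v\in X_i$, we subtract $x_{i-1}$ and factor out $\Delta_i$. The remaining vector equals $1/2$ on $Y_i$, equals $-1/6$ on $Z_i$, and vanishes on the other neighbors. In the complement, the bridge neighbor, which we label $0$, is adjacent to all the other neighbors. There are no other edges between different sets. Therefore $s_v^\top M_-s_v\le5n/18$. The vector $M_-s_v$ equals $-(n/3+1/2)$ at $0$, has entries of modulus at most $1/2$ on $Y_i\cup Z_i$, and vanishes elsewhere. Because the degrees inside $Y_i$ and $Z_i$ are $10$ and $8$, every $g\in\mathbb R^d$ satisfies
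\[
g^\top M_+g\ge\sum_{w\in Y_i\cup Z_i}\bigl[(g_0+g_w)^2+(n-22)g_w^2\bigr]\ge[2n-O(1)]\,g_0^2+\frac n2\sum_{w\in Y_i\cup Z_i}g_w^2 .
\]
The formula $r^\top M_+^{-1}r=\max_g(2r^\top g-g^\top M_+g)$ then gives $(M_-s_v)^\top M_+^{-1}(M_-s_v)\le n/18+O(1)$. Restoring the factor $\Delta_i$, we obtain $D_v\le[n/6+O(1)]\Delta_i^2$. The same bound holds for $v\in Y_i$ by symmetry.

By continuity, there is $\beta_0(n)>0$ such that, for $\beta\le\beta_0$, the sum of $D_v$ over community $i$ is at most $[n^2/3+O(n)]\Delta_i^2$. Since $N=(3n-3)\ell$,
\[
\cD(s)\le\frac{(1+o(1))\,\nu}{36n}\cdot\frac1\ell\sum_ix_i^2 .
\]
On community $i$, the function $\Pi s$ differs from $x_i$ by at most $2|\Delta_i|=O(1/\ell)$. The right-hand side of Eq.~\eqref{eq:dirichlet} is therefore at least $[1-O(1/\ell)]\,m\,\ell^{-1}\sum_ix_i^2$. Because $m\ge1-1/d-c=1/2-o(1)$, the second part of Eq.~\eqref{eq:ring} follows.

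\end{document}
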